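\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Exact Tolerance of a Distributed Primal-Dual Algorithm to Uncoordinated Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In the distributed primal-dual algorithm of Lei, Chen and Fang, all agents use one constant step size and one clock. We let each agent use its own step matrix and change it arbitrarily, subject only to a bound $\rho$ on the ratio between the largest and the smallest speed. For unconstrained problems, the algorithm can be tuned to converge under all such changes if and only if $\rho<7+4\sqrt3$. This threshold is the same on every connected network. Below it, the cost at the current estimates converges with rate $O(1/k)$, and linearly under strong convexity, even with drifting clocks and delays. At the threshold, the agents can be driven uphill to infinity, whatever the edge weights and however small the steps. With local constraint sets no ratio $\rho>1$ is tolerated. Two examples show that clock drift alone also causes divergence.
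\end{abstract}
\end{frontmatter}

\section{Introduction}
Primal-dual methods are widely used in distributed optimization because they reach exact solutions with constant step sizes \cite{WE,EXTRA,LCF}. Among them, the algorithm of Lei, Chen and Fang \cite{LCF}, a projected discrete-time form of the dynamics in \cite{WE}, has a special feature. The agents exchange multipliers as well as estimates, so the multipliers need not keep a prescribed sum, and the equilibria stay optimal when different agents use different step sizes. One may therefore expect that every agent is free to choose its own step, to revise it, and to run on its own clock, as long as all steps are small.

This paper asks how much of that freedom is available. We define the speed of an agent as its step size, or step matrix, divided by the time spent on an update. The speeds may vary in any manner within a range of ratio $\rho$.

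Our main result is an exact answer. Without constraints, a suitable scaling of the weights and steps guarantees convergence if and only if
$$\rho<7+4\sqrt3\approx13.93,$$
and this holds for each connected network separately. If the augmentation term of the Lagrange function is multiplied by $\beta>0$, the condition becomes $(1+\rho)/(2\sqrt\rho)<1+\beta$, which tells how large $\beta$ must be for a given $\rho$. With local constraints the answer changes: for every network, every $\beta$ and every $\rho>1$, one agent switching between two scalar steps can cause divergence.

The closest work is \cite{CB}, where the unconstrained algorithm is equipped with local step matrices and shown to converge linearly. The matrices there are constant, and the Lyapunov function is weighted by their inverses. The variable metric theory of \cite{CV} allows metrics to change, but under a summability condition that forces them to converge. Here the variation is unrestricted and need not die out. To our knowledge, neither convergence under such variation nor the existence of a threshold has been established for this algorithm.

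As for asynchronous operation, the primal-dual method of \cite{WYLYS} allows delays but needs a randomly chosen agent at each update, and \cite{HNE} gives an example of oscillation caused by outdated multipliers. Our schedules are deterministic, and the divergence in Theorems \ref{thm2} and \ref{thm3} involves no outdated data. Gradient methods \cite{BT}, dual ascent \cite{BAG} and a specially designed gradient tracking scheme \cite{TSS} withstand any bounded asynchrony once the step is small enough. We show that this familiar principle fails for the algorithm of \cite{LCF}.

Section 2 fixes the notation and the problem, and Section 3 describes the uncoordinated algorithm. The theorems are stated and proved in Section 4. Section 5 contains two examples on clock drift, and Section 6 concludes.

\section{Preliminaries and Problem Statement}
\subsection{Graph Theory}
A network of $n\ge2$ agents is described by an undirected graph with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and Laplacian $\cL$. For a connected graph the eigenvalues of $\cL$ are $0=\kappa_1<\kappa_2\le\dots\le\kappa_n$. Set $\bL=\cL\otimes I_m$. For $X=col\{x_1,\dots,x_n\}\in\R^{mn}$ write $\bar x=\frac1n\sum_ix_i$. The range of $\bL$ is $\cZ=\{X:\bar x=0\}$, and
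\begin{equation}\label{gap}
\kappa_2\|X-\one\otimes\bar x\|^2\le\ip{X}{\bL X}\le\|\bL X\|^2/\kappa_2 .
\end{equation}
We denote the pseudoinverse of $\bL$ by $\bL^+$, and the orthogonal projection on $\cZ$, or on $\cZ^2=\cZ\times\cZ$, by $\Pi$.

\subsection{Kantorovich Inequality and Huber Function}
Write $\|u\|_C^2=\ip{u}{Cu}$. If $C$ is symmetric and $I\preceq C\preceq\rho I$, the Kantorovich inequality \cite{HJ} states that
\begin{equation}\label{kant}
\|u\|_C\,\|u\|_{C^{-1}}\le\chi(\rho)\|u\|^2,\qquad \chi(\rho)=\frac{1+\rho}{2\sqrt\rho}.
\end{equation}

For $l>0$ define
$$H_l(x)=\max_{\|u\|_1\le1}\Big\{\ip ux-\frac{\|u\|^2}{2l}\Big\},\qquad x\in\R^m .$$
For $m=l=1$ this is the Huber loss used in \cite[Example 5.2]{LCF}. The function is convex and its only minimizer is $0$. Its gradient is the projection of $lx$ on the unit $\ell_1$ ball, so it is $l$-Lipschitz. With $\be$ the first coordinate vector,
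\begin{equation}\label{huber}
\nabla H_l(x)=\be\quad\text{whenever}\quad x^1\ge 1/l+\max_{j\ge2}|x^j| .
\end{equation}

\subsection{Problem Formulation}
Agent $i$ knows a differentiable convex function $f_i:\R^m\to\R$ and a closed convex set $\Omega_i$. The task is to
\begin{equation}\label{problem}
\text{minimize } f(x)=\sum_{i=1}^nf_i(x)\quad\text{subject to } x\in\bigcap_{i=1}^n\Omega_i .
\end{equation}
Let $f^*$ be the optimal value and $\Omega^*$ the solution set, and put $\widetilde f(X)=\sum_if_i(x_i)$. We use the following conditions.
\begin{description}
\item[A1] The graph is connected.
\item[A2] Each $\nabla f_i$ is Lipschitz continuous on $\R^m$ with constant $l$.
\item[A3] $\Omega^*$ is nonempty and bounded.
\end{description}

\section{Algorithm Design}
\subsection{Primal-Dual Algorithm with Local Steps}
Fix $\beta>0$. In its $k$-th update agent $i$ computes
\begin{equation}\label{alg}
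\begin{aligned}
x_{i,k+1}&=P_{\Omega_i}\Big\{x_{i,k}-S_{i,k}\Big(\nabla f_i(x_{i,k})+\sum_ja_{ij}\big[\beta(x_{i,k}-\hat x_j)+\lambda_{i,k}-\hat\lambda_j\big]\Big)\Big\},\\
\lambda_{i,k+1}&=\lambda_{i,k}+S_{i,k}\sum_ja_{ij}(x_{i,k}-\hat x_j).
\end{aligned}
\end{equation}
Here $P_{\Omega_i}$ is the Euclidean projection, $S_{i,k}$ is a symmetric positive definite step matrix, and $(\hat x_j,\hat\lambda_j)$ is the pair that agent $i$ currently holds from agent $j$. When constraints are present we consider only scalar steps. The algorithm of \cite{LCF} is the case $\beta=1$, $S_{i,k}=\alpha I$, $(\hat x_j,\hat\lambda_j)=(x_{j,k},\lambda_{j,k})$.

\subsection{Schedules}
Let the $k$-th update of agent $i$ occupy the time interval $[t_{i,k},t_{i,k+1})$, where $t_{i,0}=0$ and $t_{i,k}\uparrow\infty$. Its \emph{speed} is $C_{i,k}=S_{i,k}/(t_{i,k+1}-t_{i,k})$. We speak of a \emph{$(\rho,h)$-schedule} if for all $i$ and $k$
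$$I\preceq C_{i,k}\preceq\rho I,\qquad t_{i,k+1}-t_{i,k}\le h,$$
and each pair used in this update is $(\hat x_j,\hat\lambda_j)=(x_{j,k'},\lambda_{j,k'})$ for some $k'$ with $t_{i,k+1}-h\le t_{j,k'}\le t_{i,k}$. The schedule may depend on the iterates. Two cases are of particular interest.

(a) \emph{Synchronous updates.} Let $k'=k$ and $\alpha I\preceq S_{i,k}\preceq\rho\alpha I$. With $t_{i,k}=k\alpha$ this is a $(\rho,\alpha)$-schedule.

(b) \emph{Drifting clocks.} Let $S_{i,k}=\alpha I$, let every update take between $T$ and $\rho T$ seconds, and let it start from data at most $T'$ seconds old. Multiplying time by $\alpha/(\rho T)$ gives a $(\rho,h)$-schedule with $h=\alpha(1+T'/(\rho T))$.

In both cases $t_{i,k}\ge k\alpha/\rho$, and $h$ is proportional to $\alpha$.

\section{Convergence Analysis}
We state the three theorems in Section 4.1 and prove them in Sections 4.2--4.4.

\subsection{Main Results}
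Let $\rho_\beta>1$ be the solution of $\chi(\rho)=1+\beta$, that is,
$$\rho_\beta=\big(1+\beta+\sqrt{\beta^2+2\beta}\,\big)^2,\qquad \rho_1=7+4\sqrt3 .$$
Denote by $(x_i(t),\lambda_i(t))$ the piecewise linear function that equals $(x_{i,k},\lambda_{i,k})$ at $t=t_{i,k}$. The first theorem gives convergence below $\rho_\beta$.

\begin{thm}\label{thm1}
Let $1<\rho<\rho_\beta$. There are $\varepsilon,c>0$, depending only on $\beta$ and $\rho$, with the following property. Assume A1--A3, $\Omega_i=\R^m$ for all $i$, and
\begin{equation}\label{small}
l\le\varepsilon\kappa_2,\qquad h\le\varepsilon/\kappa_n .
\end{equation}
Then for every $(\rho,h)$-schedule, all initial values and all $i,j$,

(i) $f(x_i(t))-f^*=O(1/t)$ and $\|x_i(t)-x_j(t)\|^2=O(1/t)$, and hence ${\rm dist}(x_{i,k},\Omega^*)\to0$;

(ii) if $f/n$ is $\mu$-strongly convex with minimizer $x^*$, then $\|x_i(t)-x^*\|^2=O(\exp(-c\mu t))$.
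\end{thm}

The second theorem shows that this fails already at $\rho=\rho_\beta$, on every network.

\begin{thm}\label{thm2}
Assume A1, and let $m=2n-1$ and $\Omega_i=\R^m$. For every sufficiently small $\alpha>0$ there are $\theta>0$ and a synchronous schedule with $\alpha I\preceq S_{i,k}\preceq\rho_\beta\alpha I$ such that the following hold.

(i) Let $l>0$ be arbitrary and $f_i=H_l$ for all $i$. If $x_{i,0}=M\be$ with $M$ large and $\lambda_{i,0}=0$, then $x_{i,k}=k\theta\be+O(1)$ for all $i$.

(ii) Let $f_i(x)=\frac l2\|x\|^2$ for all $i$. If $l>0$ is small enough, depending on $\alpha$, then the estimates grow exponentially for suitable initial values.
\end{thm}

The third theorem concerns local constraints.

\begin{thm}\label{thm3}
Assume A1, and let $\rho>1$, $m=2$ and $f_i=0$. There are lines $\Omega_i=\R u_i$ with $\bigcap_i\Omega_i=\{0\}$ such that, for every sufficiently small $\alpha>0$, the estimates starting from $x_{i,0}=u_i$, $\lambda_{i,0}=0$ are unbounded under a periodic synchronous schedule in which agent 1 uses the steps $\alpha$ and $\rho\alpha$, and all other agents use $\alpha$.
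\end{thm}

\begin{rem}
Say that a connected network tolerates $\rho$ if there are $l,h>0$ such that ${\rm dist}(x_{i,k},\Omega^*)\to0$ in every dimension, for all problems satisfying A2 and A3, all $(\rho,h)$-schedules and all initial values. By Theorems \ref{thm1} and \ref{thm2}, for unconstrained problems every network tolerates exactly the ratios $\rho<\rho_\beta$. By Theorem \ref{thm3}, for constrained problems no network tolerates any $\rho>1$. The counterexamples all have the saddle point $(0,0)$, so for $\beta=1$ and a small common step they are solved by \cite[Theorem 4.1]{LCF}.
\end{rem}

\begin{rem}
The first condition in \eqref{small} can always be met by multiplying all weights by one constant, which leaves \eqref{problem} unchanged. Take $\kappa_2=l/\varepsilon$ and, in case (a), $\alpha=\varepsilon/\kappa_n$. Then the bound in Theorem \ref{thm1}(ii) is halved every $O\big(\frac l\mu\cdot\frac{\kappa_n}{\kappa_2}\big)$ iterations. We have not optimized $\varepsilon$.
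\end{rem}

\begin{rem}
The restriction $\rho<\rho_\beta$ enters the proof only through \eqref{kant} for vectors $u=\one\otimes g$. For scalar speeds Theorem \ref{thm1} therefore holds with any finite $\rho$, provided that at every instant the arithmetic mean of the $n$ speeds is at most $K$ times their harmonic mean, for some $K<(1+\beta)^2$. The constants then depend on $K$ as well. For the algorithm of \cite{LCF} the requirement is $K<4$.
\end{rem}

\subsection{Proof of Theorem \ref{thm1}}
We need a Lyapunov function that does not contain the speeds. The idea of seeking such a function for a saddle point system goes back to the mixed potentials of Brayton and Moser \cite{BM}. Using $f(\bar x)$ together with a multiplier shifted by the gradient at $\bar x$ is known from \cite{Yi}, and we treat delays with a standard Krasovskii term \cite{Fr}. The sharp constant comes from the coefficients in the next lemma. For $0\le b\le\beta$ set
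\begin{equation}\label{Q}
Q_b(X,Y)=\Big(1+b+\frac{\beta^2}4\Big)\ip X{\bL X}+\Big\langle Y+\frac\beta2X,\ \bL\Big(Y+\frac\beta2X\Big)\Big\rangle .
\end{equation}
This form depends only on $\Pi(X,Y)$ and is positive definite on $\cZ^2$.

\begin{lem}\label{key}
Let $C$ be symmetric with $I\preceq C\preceq\rho I$, and let $G=\one\otimes g$ with $g\in\R^m$. Put
$$p=G+\bL(\beta X+Y),\qquad q=\bL X,\qquad \Gamma=\nabla Q_b(X,Y)+\big((2+\beta)G,\,0\big),$$
and $\Phi_b(s)=b\|s\|_C^2+2\ip G{Cs}$. Then
\begin{equation}\label{identity}
\ip{\Gamma}{(-Cp,Cq)}=-(\beta-b)\big(\|p\|_C^2+\|q\|_C^2\big)-\Phi_b(p+q),
\end{equation}
and $\|\Gamma\|\le(4+3\beta)\|(p,q)\|$. If $b>0$ and $1+b\ge\chi(\rho)$, then $\Phi_b\ge0$ on the affine space $G+\cZ$, which contains $p+q$.
\end{lem}
\textbf{Proof:} Since $\bL Y=p-G-\beta q$, differentiation of \eqref{Q} gives
$$\Gamma=\big(2G+\beta p+2(1+b)q,\ \ 2(p-G)-\beta q\big).$$
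The left side of \eqref{identity} is thus $-\beta\|p\|_C^2-\beta\|q\|_C^2-2b\ip p{Cq}-2\ip G{C(p+q)}$, which equals the right side. As $G\perp p-G$, we also have $\|\Gamma\|\le2\|p\|+\beta\|(p,q)\|+2(1+b)\|q\|$, and the bound follows.

For the last claim we may assume $G\ne0$. Let $s\in G+\cZ$ and $u=bs+G$. By the Cauchy--Schwarz inequality and \eqref{kant},
$$(1+b)\|G\|^2=\ip uG\le\|u\|_C\|G\|_{C^{-1}}\le(1+b)\|G\|^2\,\frac{\|u\|_C}{\|G\|_C}.$$
Hence $b\,\Phi_b(s)=\|u\|_C^2-\|G\|_C^2\ge0$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm1}:} Put $b=\chi(\rho)-1\in(0,\beta)$, $\delta=\beta-b$, $c_1=2\rho(5+2\beta)$ and $\gamma=\delta/(4c_1^2)$. Choose $\varepsilon\in(0,1]$ such that
\begin{equation}\label{eps}
\delta\varepsilon^2/2+2(4+3\beta)c_1\varepsilon\le\gamma/2 .
\end{equation}
Stack the interpolated iterates into $X(t)$ and $\Lambda(t)$, and let $C(t)$ be the block diagonal matrix of the current speeds. Derivatives are understood almost everywhere and are set to zero for $t<0$. Define
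$$v=\|(\dot X,\dot\Lambda)\|,\qquad J(t)^2=\frac1h\int_{t-h}^tv^2,\qquad \eta_j(t)=\int_{t-h}^t\|(\dot x_j,\dot\lambda_j)\| .$$
By the Cauchy--Schwarz inequality, $\eta=(\eta_1,\dots,\eta_n)$ satisfies $\|\eta\|\le hJ$.

We first bound the effect of discretization and delays. Every pair used in an update running at time $t$ is a value of some $(x_j,\lambda_j)$ on $[t-h,t]$, so it is within $\eta_j(t)$ of the current value. Therefore
$$\dot X=-C\big(\nabla\widetilde f(X)+\bL(\beta X+\Lambda)+d'\big),\qquad \dot\Lambda=C(\bL X+d''),$$
where $\|d_i'\|+\|d_i''\|\le l\eta_i+(2+\beta)\sum_ja_{ij}(\eta_i+\eta_j)$. The last sum is the action on $\eta$ of a symmetric nonnegative matrix with row sums $2\cL_{ii}\le2\kappa_n$. Since $l\le\kappa_n$, \eqref{small} gives $\|(d',d'')\|\le(5+2\beta)\varepsilon J$.

Now set
$$G=\one\otimes\tfrac1n\nabla f(\bar x),\qquad Y=\Lambda+\bL^+\nabla\widetilde f(\one\otimes\bar x),$$
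define $p,q,\Gamma$ as in Lemma \ref{key}, and let $N=\|(p,q)\|$. Then $p=\nabla\widetilde f(\one\otimes\bar x)+\bL(\beta X+\Lambda)$. The function $Y(t)$ is locally Lipschitz, and A2, \eqref{gap} and \eqref{small} yield
$$\|\nabla\widetilde f(X)-\nabla\widetilde f(\one\otimes\bar x)\|\le\varepsilon\|q\|,\qquad\|\dot Y-\dot\Lambda\|\le\varepsilon v .$$
It follows that $\|(\dot X,\dot\Lambda)-(-Cp,Cq)\|\le\rho\varepsilon\big(N+(5+2\beta)J\big)$, and hence
\begin{equation}\label{err}
v\le c_1(N+\varepsilon J),\qquad \|(\dot X,\dot Y)-(-Cp,Cq)\|\le c_1\varepsilon(N+J).
\end{equation}

Consider the nonnegative function
$$V=(2+\beta)\big(f(\bar x)-f^*\big)+Q_b(X,Y)+\gamma U,\qquad U(t)=\frac1h\int_{t-h}^t(s-t+h)\,v(s)^2\,ds .$$
We have $\frac d{dt}f(\bar x)=\ip G{\dot X}$ and $\dot U=v^2-J^2$, so $\dot V=\ip\Gamma{(\dot X,\dot Y)}+\gamma(v^2-J^2)$. By Lemma \ref{key}, \eqref{err}, \eqref{eps} and $\gamma\le\delta/2$,
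\begin{align*}
\dot V&\le-\delta N^2+(4+3\beta)c_1\varepsilon N(N+J)+\frac\delta2\big(N^2+\varepsilon^2J^2\big)-\gamma J^2\\
&\le-\frac\gamma2\,(N^2+J^2).
\end{align*}
Note that $N^2=\frac1n\|\nabla f(\bar x)\|^2+\|\bL(\beta X+Y)\|^2+\|\bL X\|^2$ and $\kappa_2U\le\kappa_2hJ^2\le J^2$. With \eqref{gap} we obtain
\begin{equation}\label{decay}
\dot V\le-c_2\Big(\frac1n\|\nabla f(\bar x)\|^2+\kappa_2(Q_b+\gamma U)\Big),
\end{equation}
where $c_2>0$ depends only on $\beta$ and $\rho$.

(i) Since $V$ does not increase, $\bar x$ stays in a sublevel set of $f$, which is bounded by A3 and convexity. If $r$ is its diameter, then $f(\bar x)-f^*\le r\|\nabla f(\bar x)\|$. Also $(Q_b+\gamma U)^2\le V(0)(Q_b+\gamma U)$. So \eqref{decay} implies $\dot V\le-c_3V^2$ for some $c_3>0$, and $V(t)\le1/(c_3t)$. The assertions follow from $\kappa_2\|X-\one\otimes\bar x\|^2\le Q_b\le V$ and
$$f(x_i)-f^*\le2\big(f(\bar x)-f^*\big)+nl\|x_i-\bar x\|^2,$$
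which holds because $\nabla f$ is $nl$-Lipschitz and $\|\nabla f\|^2\le2nl(f-f^*)$.

(ii) Now $\frac1n\|\nabla f\|^2\ge2\mu(f-f^*)$ and $\mu\le l\le\kappa_2$, so \eqref{decay} gives $\dot V\le-c\mu V$. Both $\|\bar x-x^*\|^2$ and $\|x_i-\bar x\|^2$ are bounded by multiples of $V$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm2}}
We construct speeds for which Lemma \ref{key} is tight. They rotate uniformly, so that the recursion is time-invariant in a rotating frame, as in the classical example of Markus and Yamabe \cite{MY}.

\textbf{Proof:} \emph{Step 1: the schedule.} Let $\rho=\rho_\beta$, $\tau=(1+\rho)/2$ and $\nu=(\rho-1)/(\rho+1)$. From $\chi(\rho)=1+\beta$ we get
\begin{equation}\label{nu}
\nu^2(1+\beta)^2=\beta(2+\beta).
\end{equation}
Identify $\R^m$ with $\R\be\oplus\mathbb C^{n-1}$, keeping the real inner product. Maps of $\R^m$ will act on stacked vectors block by block, and so commute with $\bL$. Let $\phi_2,\dots,\phi_n$ be real orthonormal eigenvectors of $\cL$ for $\kappa_2,\dots,\kappa_n$, and put
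$$w_i=\sqrt{\tfrac n{n-1}}\,\big(\phi_2(i),\dots,\phi_n(i)\big)\in\mathbb C^{n-1},\qquad w=col\{w_1,\dots,w_n\}.$$
Then $\|w_i\|=1$, $w\in\cZ$, and $\bL w=Dw$ with $D=diag\{\kappa_2,\dots,\kappa_n\}$. The real symmetric matrices
$$C_i=\tau\big(I+\nu(\be w_i^T+w_i\be^T)\big)$$
have eigenvalues $1,\tau,\rho$. With $C=diag\{C_1,\dots,C_n\}$ and $G=\one\otimes\be$, for every $\xi\in\mathbb C$ we have
\begin{equation}\label{action}
CG=\tau(G+\nu w),\qquad C(\xi w)=\tau\big(\xi w+\nu\,({\rm Re}\,\xi)\,G\big).
\end{equation}
Let $\zeta={\rm i}/\sqrt{1+\beta}$, and let $B$ be the skew-symmetric map that vanishes on $\be$ and equals $\tau\zeta D$ on $\mathbb C^{n-1}$. The orthogonal map $R=\exp(\alpha B)$ fixes $G$ and preserves $Q_b$. For small $\alpha>0$ it has no eigenvalue $1$ on $\mathbb C^{n-1}$. We choose
$$S_{i,k}=\alpha R^kC_iR^{-k}.$$

\emph{Step 2: the steady state for constant gradients.} In Steps 2 and 3 all gradients in \eqref{alg} are replaced by $\be$. The variables $(X_k',\Lambda_k')=R^{-k}(X_k,\Lambda_k)$ then obey
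\begin{equation}\label{rot}
(X_{k+1}',\Lambda_{k+1}')=R^{-1}\big[(X_k',\Lambda_k')+\alpha(-Cp_k,Cq_k)\big],
\end{equation}
where $p_k=G+\bL(\beta X_k'+\Lambda_k')$ and $q_k=\bL X_k'$. The pair $(p_k,q_k)$ and the vector $Z_k=\Pi(X_k',\Lambda_k')$ determine each other. So on $\cZ^2$ we have an affine recursion
$$Z_{k+1}=Z_k+\alpha(A_\alpha Z_k+r_\alpha),\qquad A_\alpha=A_0+O(\alpha),\quad r_\alpha=r_0+O(\alpha),$$
with $A_0Z+r_0=\Pi(-Cp,Cq)-BZ$. Identity \eqref{identity} with $G=0$ and $b=0$, together with the rotation invariance of $Q_0$, shows that $\ip{\nabla Q_0(Z)}{A_0Z}<0$ for $0\neq Z\in\cZ^2$. Thus $A_0$ is Hurwitz. For small $\alpha$, $Z_k$ therefore converges geometrically to a fixed point $Z^\alpha=Z^0+O(\alpha)$, where $A_0Z^0+r_0=0$.

In terms of $(p,q)$ the last equation reads $Bq=-\bL Cp$ and $Bp=\bL C(q-\beta p)$. By \eqref{action}, it is solved by $p^0=G+\xi_1w$ and $q^0=\xi_2w$ if
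$$\zeta\xi_2=-(\nu+\xi_1),\qquad \zeta\xi_1=\xi_2-\beta(\nu+\xi_1).$$
These equations give
$$\xi_1=-\frac{\nu(1+\beta\zeta)}\Delta,\qquad\xi_2=-\frac{\nu\zeta}\Delta,\qquad\Delta=\zeta^2+\beta\zeta+1=\frac\beta{1+\beta}\big(1+(1+\beta)\zeta\big).$$
In particular $\nu+\xi_1\ne0$, and $\xi=\xi_1+\xi_2=-\nu(1+\beta)/\beta$ is real. By \eqref{action} and \eqref{nu},
\begin{equation}\label{tight}
\Phi_\beta(p^0+q^0)=n\tau\big(2+\beta+2(1+\beta)\nu\xi+\beta\xi^2\big)=n\tau\Big(2+\beta-\frac{\nu^2(1+\beta)^2}\beta\Big)=0 .
\end{equation}

\emph{Step 3: the drift is uphill.} Let $(p,q)$ correspond to $Z^\alpha$, and put $F=(-Cp,Cq)$. Since $Z^\alpha+\alpha\Pi F=RZ^\alpha$, we have $Q_\beta(Z^\alpha+\alpha F)=Q_\beta(Z^\alpha)$, that is, $\ip{\nabla Q_\beta(Z^\alpha)}F=-\alpha Q_\beta(F)$. Then \eqref{identity} with $b=\beta$ becomes
$$-(2+\beta)\ip G{Cp}=\alpha Q_\beta(F)-\Phi_\beta(p+q).$$
By Lemma \ref{key} and \eqref{tight}, $p^0+q^0$ minimizes the quadratic function $\Phi_\beta$ on $G+\cZ$. Hence $\Phi_\beta(p+q)=O(\alpha^2)$. On the other hand, as $\alpha\to0$,
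$$Q_\beta(F)\ge\ip{Cp}{\bL Cp}\to\tau^2|\nu+\xi_1|^2\ip w{\bL w}>0 .$$
Consequently $\theta=-\frac\alpha n\ip G{Cp}$ is positive for all small $\alpha$.

The $\be$-component of $\bar x_{k+1}-\bar x_k$ equals $-\frac\alpha n\ip G{Cp_k}$, which tends to $\theta$ geometrically. Its component in $\mathbb C^{n-1}$ is $R^ky_k$ for a geometrically convergent sequence $y_k$. These components have bounded partial sums, because $R-I$ is invertible on $\mathbb C^{n-1}$. As $\Pi X_k$ is bounded, we conclude that
\begin{equation}\label{drift}
x_{i,k}=\bar x_0+k\theta\be+O(1),
\end{equation}
where the remainder does not depend on $\bar x_0$.

\emph{Step 4: proof of (i).} For $M$ large, all the points \eqref{drift} lie in the region \eqref{huber}. By induction they are also the iterates for $f_i=H_l$.

\emph{Step 5: proof of (ii).} For $f_i=\frac l2\|x\|^2$, the recursion \eqref{rot} holds with $G$ replaced by $lX_k'$. So $\psi_k=(X_k',\Pi\Lambda_k')$ satisfies $\psi_{k+1}=(\mathcal T+l\mathcal T')\psi_k$ for matrices $\mathcal T,\mathcal T'$ independent of $l$. The matrix $\mathcal T$ is block triangular, with the block $R^{-1}$ on the consensus vectors and the block $I+\alpha A_\alpha$ on $\cZ^2$. Hence $1$ is a simple eigenvalue, with eigenvector $\psi^*=(G,0)$. Let $\pi$ be the left eigenvector with $\ip\pi{\psi^*}=1$.

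The recursion of Step 2 is $\psi_{k+1}=\mathcal T\psi_k+\mathcal T'\psi^*$, and its solutions are $k\theta\psi^*+O(1)$ by \eqref{drift}. Applying $\pi$ gives $\ip\pi{\mathcal T'\psi^*}=\theta$. Therefore $\mathcal T+l\mathcal T'$ has the eigenvalue $1+l\theta+O(l^2)>1$ for small $l$. Its eigenvector is close to $\psi^*$, so it has a nonzero $X$-component, and we take it as the initial value. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}
Nearly parallel lines produce a slow, almost undamped oscillation. We amplify it by switching every quarter period, a familiar mechanism in switched systems \cite{Lib}. The slow motion is isolated by a standard perturbation fact \cite{Kato}, whose short proof we include.

\begin{lem}\label{slow}
Let $M(\omega)=M^0+\omega M^1+O(\omega^2)$ be square matrices, and suppose that $\exp(tM^0)\to P$ as $t\to\infty$. Then for each $T>0$,
$$\exp\big(TM(\omega)/\omega\big)\to\exp(TPM^1P)\,P\qquad\text{as }\omega\downarrow0 .$$
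\end{lem}
\textbf{Proof:} The matrix $P$ is the spectral projection of $M^0$ at $0$, $M^0P=PM^0=0$, and the other eigenvalues have negative real parts. Let $P_\omega=P+O(\omega)$ be the spectral projection of $M(\omega)$ for the eigenvalues near $0$. Then $\exp(tM(\omega))(I-P_\omega)\to0$ as $t\to\infty$, uniformly for small $\omega$. Since $P_\omega M^0P_\omega=(P_\omega-P)M^0(P_\omega-P)=O(\omega^2)$, we have $M(\omega)P_\omega=P_\omega M(\omega)P_\omega=\omega PM^1P+O(\omega^2)$. The claim follows. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem \ref{thm3}:} Choose $\sigma\in\R^n$ with $\cL\sigma=(1,-1,0,\dots,0)^T$. Let $\Sigma=diag\{\sigma_1,\dots,\sigma_n\}$ and $u_i=(\cos\omega\sigma_i,\sin\omega\sigma_i)$. As $\sigma$ is not constant, the lines $\R u_i$ have only the point $0$ in common for small $\omega>0$.

Write $x_i=s_iu_i$ and $\lambda_i=(\lambda_i',\lambda_i'')$. Take $\psi=(s,\lambda',\lambda'')$ as the state, with $\lambda'$ considered modulo $\one$. If the steps are $\alpha c_i$ and $C=diag\{c_1,\dots,c_n\}$, then \eqref{alg} reads $\psi_{k+1}=(I+\alpha M_C(\omega))\psi_k$, where $M_C(\omega)=M_C^0+\omega M_C^1+O(\omega^2)$ and
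$$M_C^0\psi=\big(-C\cL(\beta s+\lambda'),\ C\cL s,\ 0\big),\qquad M_C^1\psi=\big(-C\Sigma\cL\lambda'',\ 0,\ C\cL\Sigma s\big).$$
Along $\dot\psi=M_C^0\psi$ the quantity $\one^TC^{-1}s$ is conserved, while $Q_0(s,\lambda')\to0$ by \eqref{identity} with $G=0$ and $b=0$. Thus $\exp(tM_C^0)\to P_C$, where
$$P_C\psi=(a\one,0,\lambda''),\qquad a=\one^TC^{-1}s/{\rm tr}\,C^{-1}.$$
The range $\mathcal K$ of $P_C$ is the same for all $C$. On $\mathcal K$, put $y=\lambda_1''-\lambda_2''$. The flow of $P_CM_C^1P_C$ fixes the points of $\mathcal K$ with $a=y=0$, and satisfies
$$\dot a=-y/{\rm tr}\,C^{-1},\qquad\dot y=(c_1+c_2)\,a .$$
In a quarter period $T_C$, this oscillator maps $(a,y)$ to $(-y/r_C,\,r_Ca)$, where $r_C^2=(c_1+c_2)\,{\rm tr}\,C^{-1}$. For $C'=diag\{\rho,1,\dots,1\}$,
$$r_{C'}^2-r_I^2=(\rho-1)(n-1-1/\rho)>0,$$
so $\vartheta=r_{C'}/r_I>1$.

Use $C'$ for $\lfloor T_{C'}/(\omega\alpha)\rfloor$ iterations, then $I$ for $\lfloor T_I/(\omega\alpha)\rfloor$ iterations, and repeat. Let first $\alpha\to0$ and then $\omega\to0$. By Lemma \ref{slow}, the transition matrix over one period tends to a matrix with range in $\mathcal K$, which acts there by $(a,y)\mapsto(-\vartheta a,-y/\vartheta)$. This limit has the simple eigenvalue $-\vartheta$, the others being $-1/\vartheta$, $1$ and $0$. The left eigenvector for $-\vartheta$ restricts to the functional $a$ on $\mathcal K$, so it does not vanish at $\psi_0=(\one,0,0)$.

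By continuity, for a fixed small $\omega$ and all small $\alpha$, the transition matrix has an eigenvalue of modulus greater than $1$ whose left eigenvector does not vanish at $\psi_0$. So $\psi_k$ grows exponentially along the multiples of the period. If $X_k$ were bounded, \eqref{alg} would give $\Lambda_k=O(k)$, a contradiction. \hfill$\blacksquare$

\section{Numerical Examples}
Theorem \ref{thm2} uses step matrices. The following examples, computed in closed form, show that drifting clocks suffice to make the unconstrained algorithm of \cite{LCF} diverge. In both, $m=\beta=1$, $f_i=H_l$ with any $l>0$, all agents use the same step $\alpha$, and a fast agent makes an integer number $\rho$ of updates while a slow one makes one.

In the region $x_i\ge1/l$, after a choice of the time unit, the limit $\alpha\to0$ of the algorithm is
\begin{equation}\label{ode}
\dot X=-Cp,\qquad\dot\Lambda=Cq,\qquad p=\one+\cL(X+\Lambda),\quad q=\cL X .
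\end{equation}
For periodic $C$, the value of $(p,q)$ after one period and the increment of $x_1$ are affine functions of the initial $(p,q)$. Suppose that the first function has an attracting fixed point at which the increment is positive. Both properties persist under small perturbations, and hence hold for the discrete algorithm with small $\alpha$, each phase being rounded to a whole number of slow updates. Starting from a large common value, the estimates then stay in the region and tend to $+\infty$.

\medskip
\textbf{Example 5.1.} Take any connected network and let $d=\cL_{11}$. For a time $T_1=\sqrt3\pi/d$, agent 1 has speed $1$ and the others have speed $1/\rho$. The two speeds are then exchanged for a time $T_2$.

Consider first $1/\rho=0$. In the second phase agent 1 is frozen. The others follow a stable system with eigenvalues $\kappa\exp(\pm2\pi{\rm i}/3)$, where $\kappa>0$ runs over the eigenvalues of $\cL$ without its first row and column. So, as $T_2\to\infty$, the period map tends to the constant map with value $p=(n,0,\dots,0)^T$, $q=0$. From this state, in the first phase, the displacement $y$ of $x_1$ satisfies $\ddot y+d\dot y+d^2y=0$ with $y(0)=0$ and $\dot y(0)=-n$. Thus
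$$y(T_1)=\frac{2n}{\sqrt3\,d}\exp(-\sqrt3\pi/2)>0 .$$
In words, agent 1 moves downhill, swings back past its starting point and slows down there, and the others follow it. By continuity the two properties above hold for a large $T_2$ and all sufficiently large $\rho$. Every connected network therefore fails under some finite clock ratio.

\medskip
\textbf{Example 5.2.} For two agents the ratio $\rho=50$ is enough. Let $a_{12}=1$, and let the agents exchange the speeds $(1\pm\nu)/2$, $\nu=49/51$, every $T$ time units. Put $u=x_1-x_2$ and $y=\lambda_1-\lambda_2$. While agent 1 is fast, \eqref{ode} gives
$$\dot u=-\nu-u-y,\qquad\dot y=u,\qquad\tfrac d{dt}(x_1+x_2)=-(1-\nu^2)+\nu\dot u ,$$
and in the other phase $\nu$ changes sign. The attracting periodic solution satisfies $(u,y)(T)=-(u,y)(0)$, whence
$$u(0)=\frac{2\nu}{\sqrt3}\cdot\frac{\sin(\sqrt3T/2)}{\cosh(T/2)+\cos(\sqrt3T/2)} .$$
For $T=5\pi/(2\sqrt3)<4.54$ we get $u(0)<-0.195\,\nu$. Since $\nu^2/(1-\nu^2)=12.005$, the sum $x_1+x_2$ increases in each phase by
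$$-(1-\nu^2)T-2\nu u(0)>(1-\nu^2)(4.68-4.54)>0 .$$

\section{Conclusion}
We have determined how far the agents may depart from a common step in the primal-dual algorithm of \cite{LCF}. For unconstrained problems and local step matrices, the critical ratio of speeds is $7+4\sqrt3$ on every connected network, and a larger augmentation gain raises it by an explicit formula. For problems with local constraints the critical ratio is $1$, whatever the gain.

We have not determined the unconstrained critical ratio when only scalar speeds are allowed. For $\beta=1$ it is at least $7+4\sqrt3$ and finite on every connected network, and at most $50$ for two agents. It would be interesting to find its value and its dependence on the graph.

\end{document}
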